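# Shuffled Flags Are Worth One Message: Near-Optimal Poisoning Influence for Unbiased Large-Domain Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far $m$ corrupted users out of $n$ can move a shuffle-private histogram over a domain of size $d\ge 2n$, when each user may send $k\ge2$ messages. Following Wu et al. (USENIX Security 2026), we measure *poisoning influence* by the $\ell_1$ shift of the expected frequency vector. We also consider their preprocessing step, in which the shuffler deals a fixed public multiset of flags to the users. Their two-message protocol has influence $O(md/n)$, or $\tilde O(md/n^2)$ with balanced hashing.

We show that the optimal influence of an unbiased protocol is

$$\frac mn+\frac dn\Big(\frac mn\Big)^{k}\ \text{ without preprocessing},\qquad \frac mn+\frac dn\Big(\frac mn\Big)^{k+1}\ \text{ with it},$$

whenever the quantity is at most 1, up to factors polynomial in $k$, $1/\varepsilon$ and $\log(d/\delta)$. The lower bound allows arbitrary analyzers and message lengths. For constant $k$, the matching protocol has maximum error $\tilde O(1/(\varepsilon n))$. We assume $\varepsilon\le1$, $\delta\le n^{-2}$, $k<m\le n/2$ and $n=\Omega(k\varepsilon^{-2}\log(1/\delta))$. Protocols use no fresh public randomness, and corrupted users do not see honest messages.

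## 1 Introduction

In the shuffle model of differential privacy (DP), users send randomized messages through a shuffler that hides who sent what [7]. The same anonymity lets corrupted users submit forged messages. Wu, Jia, Zhu, Li, Dong and Liu [15] study such attacks under a per-user message limit. They introduce a preprocessing step that hands each user a shuffled flag, and they bound the $\ell_1$ shift that an attack causes in the expected estimate.

On small domains their bound is $O(m/n)$, the effect of simply lying about inputs. On large domains it is $O(md/n)$, because a hashed report supports many items at once. Balanced hashing reduces this to $\tilde O(md/n^2)$ [15, App. D.3]. Even then, at $d=n^2$, one user can shift as much expected mass as the entire histogram contains. We ask how much of this loss is necessary, and whether flags help to avoid it.

The loss comes from adding up one score per message. Every unbiased analyzer of that form suffers it, whatever the message limit. Our analyzer scores $k$-tuples of messages instead. A tuple that mixes forged and honest messages has expected score zero. The adversary therefore controls about $m^k$ tuples, while about $n^k$ accidental tuples provide privacy. A shuffled flag can serve as one more member of a tuple without being transmitted. A lower bound shows that no other use of messages or flags does substantially better.

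**Table 1.** Unbiased protocols for constant $k\ge2$, constant $\varepsilon\le1$, $\delta=n^{-2}$, $2n\le d\le n^{O(1)}$ and $k<m\le n/2$. Lower bounds are truncated at 1. Our upper bounds require that the adversary not see honest messages. Those of [15] do not.

| Result | Flags | Message limit | Max error | Poisoning influence |
|---|---|---|---|---|
| [15, Thm. 8] | yes | 2 | $\tilde O(1/n)$ | $O(d\cdot\frac mn)$ |
| [15, App. D.3], balanced hashing | yes | 2 | $\tilde O(1/n)$ | $\tilde O(\frac dn\cdot\frac mn)$ |
| Additive analyzers (Prop. 1) | either | any | any | $\Omega(\frac dn\cdot\frac mn)$ |
| Optimum (Thms. 1, 2) | no | $k$ | $\tilde O(1/n)$ | $\tilde\Theta(\frac mn+\frac dn(\frac mn)^k)$ |
| Optimum (Thms. 1, 2) | yes | $k$ | $\tilde O(1/n)$ | $\tilde\Theta(\frac mn+\frac dn(\frac mn)^{k+1})$ |

**Contributions.** In the model and parameter range of Section 3, we prove the following.

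- **A lower bound for arbitrary analyzers.** Theorem 1 bounds the sum of a protocol's bias and its influence, for $k<m\le n/2$. It assumes nothing about variance or message length.
- **A nearly matching protocol.** Theorem 2 gives an exactly unbiased protocol that works for all $m$ at once. For constant $k$, its error bound is that of Luo et al. [11]. It is an existence result and uses large fixed tables.
- **The value of preprocessing.** Flags raise the exponent by exactly one. For example, take $d=n^2$, $m=\sqrt n$ and two messages. Without flags, every unbiased protocol has influence $\Omega(1)$. With flags, influence $\tilde O(n^{-1/2})$ is attainable.

## 2 Related Work

**Shuffle-model frequency estimation.** Ghazi et al. [9], Cheu and Zhilyaev [8], and Luo et al. [11] obtain polylogarithmic count error on large domains. We use the per-message hashing of [11] and its likelihood-ratio argument, which builds on [9] and on the privacy blanket of Balle et al. [3]. Our sign vectors come from Hadamard response [1].

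Sending additive shares anonymously is due to Ishai et al. [10], whose analyzer adds all the shares. Ours tests individual tuples, which resembles the stitching of fragments by parity checks in unsourced random access [2].

**Closest baselines.** The influence measure and the preprocessing step are those of Wu et al. [15]. Their analyzers, like those of [8, 11], are additive and so fall under Proposition 1. Their comparison table also lists a polylogarithmic influence factor for the Count-Min protocol of [9]. That protocol has a biased estimator and uses public randomness.

The closest lower-bound technique is the domination lemma of Chen et al. [5, Lemma 1.8]. It bounds the output law of a $k$-message randomizer by $e^{\varepsilon}(en)^k$ times a fixed distribution, up to an additive $\delta$. Lemma 3 develops this idea for coalitions, replacing $n^k$ by about $(n/m)^k$. The additional work is to handle the coalition's other messages and the flags.

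**Poisoning and robustness.** Cao et al. [4] and Cheu et al. [6] study manipulation in the local model. Murakami et al. [12] obtain robustness from a shuffler that samples reports and adds dummies. Wang et al. [14] use a hierarchy of user groups with separate shufflers. We use one shuffler, which only permutes.

## 3 Preliminaries

Throughout, $k\ge2$, $d\ge2n$, $0<\varepsilon\le1$ and $0<\delta\le n^{-2}$. A dataset $X\in[d]^n$ has count vector $h(X)$ and frequency vector $f=h(X)/n$. Their estimates are $\tilde h$ and $\tilde f=\tilde h/n$. We write $\mathbf 1_S$ for the indicator vector of $S$ and $\uplus$ for multiset union.

### 3.1 Differential Privacy

**Definition 1 (Shuffle protocol with preprocessing).** A protocol fixes a public multiset of $n$ flags, a randomizer $\mathcal R$ and an analyzer. The flags are dealt to the users by a hidden uniform permutation. A user with item $x$ and flag $\theta$ sends a multiset $\mathcal R(x,\theta)$ of at most $k$ messages. The analyzer's view $V$ is the union of these multisets. The protocol is $(\varepsilon,\delta)$-DP if

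$$\Pr_X[V\in E]\le e^\varepsilon\Pr_{X'}[V\in E]+\delta$$

for every event $E$ and all $X,X'$ that differ in one item.

The *standard model* is the case in which all flags are equal. All protocols of [15] fit Definition 1, with the limit written there as $k+1$. We put

$$k^*=k\ \text{ in the standard model},\qquad k^*=k+1\ \text{ with preprocessing}.$$

Integrating the DP inequality over level sets shows that, for any function $G$ of the view with values in $[0,\Gamma]$,

$$\mathbb E_X G\le e^\varepsilon\,\mathbb E_{X'}G+\delta\Gamma. \tag{1}$$

**Fact 1 (Chernoff and Bernstein bounds).** Let $Z$ be a sum of independent indicators with mean at most $\mu$. For $t>0$ and $0<\alpha\le1$,

$$\Pr[Z\ge2\mu+t]\le e^{-t},\qquad \Pr[|Z-\mathbb EZ|\ge\alpha\mu]\le2e^{-\alpha^2\mu/3}.$$

A sum of independent centered variables, each bounded by $b$ and with total variance $\nu$, has magnitude $O(\sqrt{\nu t}+bt)$ except with probability $2e^{-t}$.

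### 3.2 Poisoning Robustness

**Poisoning attacks.** The adversary knows the protocol and the dataset, and corrupts at most $m$ users before the flags are dealt. It sees their flags and submits at most $k$ in-domain messages for each of them. It does not see the honest users' coins or messages.

**Poisoning influence.** Define

$$\mathrm{Infl}(m)=\sup_{X,\mathsf{Adv}}\big\|\mathbb E\tilde f^{\mathsf{Adv}}-\mathbb E\tilde f\big\|_1,\qquad \mathrm{Bias}=\sup_X\big\|\mathbb E\tilde f-f\big\|_1 .$$

A protocol is *unbiased* if $\mathrm{Bias}=0$. Within a factor of two, influence is the largest expected change that an attack can cause in the total frequency of a set of target items.

**Illustrative example.** Hash the domain into a group of size $q$, slightly below $n^2$. Let some users send two additive shares of their hash value, and let the rest send two random shares. For each item, count the pairs of shares that sum to its hash. There are about $n^2/q$ accidental pairs per item, and they hide any one genuine pair. A forged share plus an honest share is uniform, so mixed pairs add no bias after centering. Only the roughly $m^2$ wholly forged pairs matter, and each supports about $d/q$ items. This suggests the term $\frac dn(\frac mn)^2$.

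## 4 Lower Bounds

### 4.1 Main guarantee

**Theorem 1.** There is an absolute constant $c>0$ such that, in either model and for $k<m\le n/2$, every $(\varepsilon,\delta)$-DP protocol with message limit $k$ satisfies

$$\mathrm{Bias}+\mathrm{Infl}(m)\ \ge\ c\min\Big\{1,\ \frac mn+\frac{d}{k^2n}\Big(\frac mn\Big)^{k^*}\Big\}.$$

The attack simulates an execution and submits a random subset of its messages. By privacy, the simulated execution could have contained a user with any given item $x$. That user's whole output would survive with probability about $(m/n)^k$, and the analyzer would have to count it. The same forged multiset thus moves all items at once.

Put $\Delta=n(\mathrm{Bias}+\mathrm{Infl}(m))$. For every dataset and attack,

$$\|\mathbb E\tilde h^{\mathsf{Adv}}-h(X)\|_1\le\Delta. \tag{2}$$

By lying about their inputs, corrupted users can imitate a dataset whose histogram is at distance $2m$. Hence $\Delta\ge m$. We may assume $\Delta\le n/16$, since otherwise the theorem holds.

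Set $t=\lfloor m/(k+1)\rfloor$ and $j=m-t$. Then

$$j\ge \frac{mk}{k+1}\ge k,\qquad \frac{m}{2(k+1)}\le t\le j.$$

We treat the $n$ flags as distinct objects. If values repeat, the adversary can choose identities for its own flags uniformly among those consistent with their values.

### 4.2 The effect of a forged multiset

Let $S$ be a set of $n-j$ items, $D$ a set of $j$ flags, and $W$ a multiset of at most $jk$ messages. Match the items of $S$ uniformly to the flags outside $D$, run the randomizer on each pair, and add $W$. Let $\Phi^S(D,W)$ be the expected estimate $\tilde h$ on the resulting view, minus $\mathbf 1_S$.

Let $F^{S,\theta}(W)$ be the average of $\Phi^S(D,W)$ over all $D$ containing $\theta$, and put

$$H^S_x(W)=\max_\theta|F_x^{S,\theta}(W)|.$$

**Lemma 1.** For all $S$ and $W$, we have $\sum_xH^S_x(W)\le\Gamma$. Here $\Gamma=2\Delta$ in the standard model, and $\Gamma=4n\Delta/t$ with preprocessing.

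*Proof.* Give item 1 to users $1,\dots,j$, and give the items of $S$ to the other users in uniformly random order. Corrupt users $1,\dots,m$.

In the standard model, let users $1,\dots,j$ submit $W$ while all others act honestly. The vector $\Phi^S(D,W)$ does not depend on $D$, and by (2) its norm is at most $\Delta+j\le2\Delta$.

With preprocessing, fix a coloring $\sigma$ of the flags by 0 and 1. For each $i\le t$, users $i$ and $j+i$ exchange flags if the former has color 0 and the latter has color 1. Users $1,\dots,j$ then submit $W$, and everyone else runs the randomizer with their current flag.

Let $D$ be the set of flags now held by users $1,\dots,j$. Given $D$, the matching of $S$ to the other flags is uniform, because the items were randomly ordered. By (2), the vector $F^\sigma=\mathbb E[\Phi^S(D,W)\mid\sigma]$ therefore has norm at most $2\Delta$.

Now choose $\sigma$ uniformly and fix a flag $\theta$. Let $\alpha_b=\Pr[\theta\in D\mid\sigma_\theta=b]$. The exchange rule gives

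$$\alpha_1=\frac jn+\frac t{2n},\qquad \alpha_0=\frac jn-\frac t{2n}.$$

Given $\sigma_\theta$, the law of $D$ is invariant under permutations of the other flags. Writing $\bar F$ for the average of $\Phi^S(D,W)$ over $D\not\ni\theta$, we get

$$E_b:=\mathbb E[F^\sigma\mid\sigma_\theta=b]=\alpha_bF^{S,\theta}(W)+(1-\alpha_b)\bar F .$$

Eliminating $\bar F$ yields $\frac tnF^{S,\theta}(W)=(1-\alpha_0)E_1-(1-\alpha_1)E_0$. Hence

$$|F_x^{S,\theta}(W)|\le\frac{2n}{t}\,\mathbb E_\sigma|F^\sigma_x|.$$

The right side does not depend on $\theta$. Summing over $x$ proves the lemma. □

The next lemma says that a complete honest output inside $W$ must be counted, even when other forged messages accompany it.

**Lemma 2.** Choose $(S,x)$ uniformly subject to $x\notin S$. Choose a uniform flag $\theta$, and let $B\sim\mathcal R(x,\theta)$. If $W'$ has at most $(j-1)k$ messages and is independent of $(S,x,\theta,B)$, then

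$$\mathbb E\,H^S_x(B\uplus W')\ge3/4 .$$

*Proof.* Put $U=S\cup\{x\}$. In the experiment defining $F^{S,\theta}(B\uplus W')$ with $\theta$ uniform, the items of $U$ receive uniformly random distinct flags. This is an execution in which honest users hold $U$ and $j-1$ corrupted users submit $W'$.

Write its expected estimate as $\mathbf 1_U+\eta(U)$. By (2), $\|\eta(U)\|_1\le2\Delta$. Given $U$, the item $x$ is uniform in $U$, and $|U|>n/2$. Thus

$$\mathbb EH_x^S(B\uplus W')\ge\mathbb EF_x^{S,\theta}(B\uplus W')=1+\mathbb E\,\eta(U)_x\ge1-\frac{4\Delta}n\ge\frac34 .\qquad\square$$

### 4.3 Planting every item at once

**Lemma 3.** Let $p=(m/n)^k/(2e^3(k+1))$. There are random multisets $W_0$ and $W'$, of at most $jk$ and $(j-1)k$ messages respectively, with the following property. For every item $x$ and every function $H$ with values in $[0,\Gamma]$,

$$\mathbb EH(B\uplus W')\le \frac{e^\varepsilon}{p}\,\mathbb EH(W_0)+\delta\Gamma .$$

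Here $\theta$ is uniform, $B\sim\mathcal R(x,\theta)$, and $W'$ is independent of $(\theta,B)$.

*Proof.* Pad every output of $\mathcal R$ to exactly $k$ messages with placeholders, which are erased before $H$ is applied. The padded view is a function of the view. Put $r=\lceil n/k\rceil$. From a view $V$, generate $W(V)$ as follows.

1. Choose a vector $(r_\phi)$, indexed by flags, uniformly among nonnegative integer vectors of sum $r$.
2. For each flag $\phi$, add $r_\phi$ fresh outputs of $\mathcal R(1,\phi)$ to $V$.
3. Keep a uniformly random $jk$ of the $(n+r)k$ messages in this pool.

Let $W_0$ be the result on the dataset $(1,\dots,1)$.

Now run the procedure on $(x,1,\dots,1)$. Let $\theta$ and $B$ be the first user's flag and output. Let $E$ be the event that $r_\theta\ge1$ and all of $B$ is kept. Conditional on any execution of the protocol, its probability is

$$\frac r{n+r-1}\prod_{i=0}^{k-1}\frac{jk-i}{(n+r)k-i}\ \ge\ \frac1{k+1}\cdot\frac12\Big(\frac j{n+r}\Big)^k\ \ge\ p .$$

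We used $j\ge k$, $(j/m)^k\ge e^{-1}$ and $(1+r/n)^k\le e^2$.

Given $E$, subtracting one from $r_\theta$ leaves a uniform nonnegative vector $(r'_\phi)$ of sum $r-1$. The execution supplies one output of $\mathcal R(1,\phi)$ for each $\phi\ne\theta$, and the subtracted copy supplies one for $\theta$. The pool without $B$ therefore contains $1+r'_\phi$ independent outputs of $\mathcal R(1,\phi)$ for *every* $\phi$. Its law does not depend on $(x,\theta,B)$. Let $W'$ consist of a uniformly random $(j-1)k$ messages from a pool with this law.

Put $Z=\mathbb E[H(W(V))\mid E,\text{ the execution}]$ and $G(V)=\mathbb E[H(W(V))\mid V]$. Then $\mathbb EZ=\mathbb EH(B\uplus W')$, and $Z\le\min\{G(V)/p,\Gamma\}$. Applying (1) to this minimum proves the lemma. □

*Proof of Theorem 1.* Apply Lemma 3 to $H=H_x^S$ and average over $(S,x)$. For each $S$ there are at least $d/2$ choices of $x$, so Lemmas 1 and 2 give

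$$\frac34\le\frac ep\cdot\frac{2\Gamma}d+\delta\Gamma .$$

Since $\delta\Gamma\le4\Delta/n\le1/4$, we obtain $\Gamma\ge pd/(4e)$. Substituting $p$, $\Gamma$ and $t\ge m/(2(k+1))$ gives $\Delta=\Omega(d(m/n)^{k^*}/k^2)$. Together with $\Delta\ge m$, this is the claim. □

### 4.4 Additive analyzers

An analyzer is *additive* if $\tilde h=\psi_0+\sum_{y\in V}\psi(y)$ for fixed vectors $\psi_0,\psi(y)\in\mathbb R^d$.

**Proposition 1.** In either model, for every $k$ and $1\le m\le n$, an $(\varepsilon,\delta)$-DP protocol with an additive analyzer has $\mathrm{Bias}+\mathrm{Infl}(m)=\Omega(\min\{1,md/n^2\})$.

*Proof.* Assume the sum is at most $1/8$, and put $\Psi=k\sup_y\|\psi(y)\|_1$. Comparing silence with $mk$ copies of one message gives $m\Psi\le2n\,\mathrm{Infl}(m)$. In particular, $\delta\Psi\le1/4$.

Let $\mu(x)$ be the expected total score of one user with item $x$. The bias bound on the constant datasets gives $\mu(x)_x-\mu(1)_x\ge1/2$ for every $x\ne1$.

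Put $G_x(V)=\min\{\Psi,\sum_{y\in V}|\psi(y)_x|\}$. Its mean is at least $|\mu(x)_x|$ on $(x,1,\dots,1)$ and at least $|\mu(1)_x|$ on $(1,\dots,1)$. By (1), its mean on the latter dataset is at least $1/(4(1+e))$. But $\sum_xG_x\le n\Psi$ always. Hence $\Psi=\Omega(d/n)$. □

## 5 Histogram Protocol

### 5.1 Protocol overview

Every user sends a hashed report. A few users also send shares that complete the report to a tuple satisfying a check. Most others send random shares. Two further ideas complete the design.

**The flag as an extra share.** The check also involves the sender's flag, so the analyzer tries all flags. It weights each flag according to whether anyone announced it. Honest users announce at random, which gives their flags mean weight zero. A user who completes a tuple never announces, so that user's flag has weight one. Only flags that the adversary holds or announces can give a forged tuple a nonzero mean.

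**Frequent items.** Counting only completed tuples would give frequent items a large sampling error. The analyzer therefore counts reports directly for a list of frequent items, allowing each report to support only a few of them. To keep the estimate unbiased, we use sample splitting: each random half of the users supplies the list for the other half.

### 5.2 Algorithms

**Parameters.** For a sufficiently large absolute constant $C$, let

$$\lambda=\frac{Ck\ln(1/\delta)}{\varepsilon^2},\quad \gamma=\frac1{8k},\quad \gamma'=\gamma(1-\gamma)^2,\quad \tau=3+4\ln d,\quad M=\Big\lceil\frac{32n^3k^2\ln d}{\delta^2}\Big\rceil .$$

Assume $n\ge\lambda$ and put $q_0=\lfloor n/\lambda\rfloor$, so that $\lambda\le n/q_0\le2\lambda$. Let $q_1$ be a prime in $[n^{k^*-1}/4,\ n^{k^*-1}/2]$.

With preprocessing, the flags are the $n$ elements of $\Theta=\{0,\dots,n-1\}\subseteq\mathbb F_{q_1}$. In the standard model, $\Theta=\{0\}$. Identify the items with distinct nonzero vectors of $\lceil\log_2(d+1)\rceil$ bits, and put $\chi_x(z)=(-1)^{\langle x,z\rangle}$.

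The protocol contains two fixed public tables,

$$g_0:[d]\times[M]\to[q_0],\qquad g_1:[d]\times\Theta\times[M]^k\to\mathbb F_{q_1}.$$

**Messages.** Every message carries a *tag* $a\in[M]$ and may carry an *announcement* of one flag. There are three kinds.

- A *head* also carries a half $b\in\{0,1\}$, a seed $u\in[M]$, a bucket $w\in[q_0]$, a bit vector $z$, a multiplier $v\in\mathbb F_{q_1}$ and a share $s\in\mathbb F_{q_1}$. It *covers* $x$ if $g_0(x,u)=w$.
- A *tail* also carries a type in $\{2,\dots,k\}$ and a share $s\in\mathbb F_{q_1}$.
- A *blank* carries nothing else.

A *tuple* $\mathbf y$ consists of a head and one tail of each type. Let its tags be $a_1,\dots,a_k$ and its shares be $s_1,\dots,s_k$. The pair $(\theta,\mathbf y)$ *passes for* $x$ if

$$s_1+\dots+s_k+v\theta=g_1(x,\theta,a_1,\dots,a_k). \tag{3}$$

**Algorithm 1 (randomizer on item $x$ and flag $\theta$).** Unspecified fields are uniform and independent. Announcements are attached only where stated.

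1. Draw a half $b$ and independent bits $e_{\rm ann},e_{\rm head},e_{\rm link}\sim\mathrm{Ber}(\gamma)$.
2. Send a head in half $b$, with $w=g_0(x,u)$ and with $z$ uniform subject to $\chi_x(z)=1$. This is the user's *report*.
3. If $e_{\rm ann}=e_{\rm head}=0$, send one tail of each type. If also $e_{\rm link}=1$, set the last share so that (3) holds, and call the user *linked*. If $e_{\rm link}=0$, call the user a *filler*.
4. If instead $e_{\rm ann}=1$ or $e_{\rm head}=1$, send a second message and $k-2$ blanks. The second message is a uniform *noise head* in half $b$ if $e_{\rm head}=1$, and a blank otherwise. It announces $\theta$ if $e_{\rm ann}=1$.

**Algorithm 2 (analyzer).**

1. For each half $b$, let $T_b$ contain the $q_0$ items covered by the most heads of that half. Break ties in a fixed order.
2. For a head $y$ in half $b$, let $T(y)$ be the set of items in $T_{1-b}$ that $y$ covers. If there are more than $\tau$ of them, set $T(y)=\emptyset$.
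3. Put $c_\theta=1-1/\gamma$ if $\theta$ was announced at least once, and $c_\theta=1$ otherwise. In the standard model, always put $c_0=1$.
4. Call a tuple *live* if each of its tags occurs exactly once in the view. Let $\kappa$ be the probability that $k$ specified tags, among $nk$ independent uniform ones, each occur once.
5. Compute
$$A_x(y)=\frac1{\gamma'\kappa}\sum_{\theta\in\Theta}\ \sum_{\substack{\mathbf y\text{ live}\\ \text{with head }y}}c_\theta\,\frac{\mathbf 1[(\theta,\mathbf y)\text{ passes for }x]-1/q_1}{1-1/q_1}.$$
6. Output $\tilde f=\tilde h/n$, where
$$\tilde h_x=\sum_{y\text{ covers }x}\chi_x(z_y)\Big(\mathbf 1[x\in T(y)]+\mathbf 1[x\notin T(y)]\,A_x(y)\Big). \tag{4}$$

Expanding (4) gives *direct terms*, indexed by heads, and *tuple terms*, indexed by pairs $(\theta,\mathbf y)$. Note that $\kappa\ge1-nk^2/M\ge1-1/(2n)$.

### 5.3 Main guarantee

**Theorem 2.** Let $n\ge Ck\varepsilon^{-2}\ln(1/\delta)$. In either model, there are tables for which the protocol has all the following properties.

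1. **Privacy.** It is $(\varepsilon,\delta)$-DP.
2. **Accuracy.** It is unbiased. On every dataset, with probability at least $1-1/n$,
$$\|\tilde f-f\|_\infty=O\Big(\frac{k^{5/2}\sqrt{\log d\,\log(1/\delta)}}{\varepsilon n}+\frac{k^2\log d}n\Big).$$
3. **Robustness.** For every $1\le m\le n$, against the attacks of Section 3.2,
$$\mathrm{Infl}(m)=O\Big(k^4\log\frac d\delta\cdot\frac mn+\frac{k^4\log(1/\delta)}{\varepsilon^2}\cdot\frac dn\Big(\frac mn\Big)^{k^*}\Big).$$
4. **Communication.** Each user sends $k$ messages of at most $\ell=O(k\log(d/\delta))$ bits each.

Item 4 follows from the message format. For the other items we first analyze uniformly random tables. Appendix A then fixes one pair of tables that works for all datasets and attacks.

We let each user draw $k$ tags and two seeds in advance. All these values are distinct except with probability $(2nk)^2/M\le\delta^2/8$.

### 5.4 Privacy Analysis

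Suppose user 1 holds $x$ in one dataset and $x'\ne x$ in the other. Say that a head *fits* an item if it covers the item and has sign $+1$ for it. For any tables, a uniform head fits a given item with probability $1/(2q_0)$.

The *blanket* consists of user 1's report and the other users' noise heads that lie in the same half and carry no announcement. If user 1 is linked, it also contains the tails of user 1 and of all fillers. In that case, let $\Theta'$ be the set of flags of user 1 and the fillers.

Reveal every user's half and three bits, and all messages outside the blanket. If user 1 is linked, also reveal $\Theta'$. The law of this information does not depend on user 1's item. Given it, a linked user 1 has a uniform flag in $\Theta'$.

Let $J_x$ be the number of blanket heads that fit $x$. If user 1 is not linked, put $N_x=J_x$. Otherwise, let $N_x$ count the pairs $(\theta,\mathbf y)$ that pass for $x$, where $\theta\in\Theta'$ and $\mathbf y$ is a blanket tuple whose head fits $x$.

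**Lemma 4.** For any tables, the likelihood ratio of this augmented view under $x$ and $x'$ is $N_x/N_{x'}$.

*Proof.* List the blanket heads, and the blanket tails of each type, in uniformly random order. Suppose user 1 is linked. Given that user's flag and positions in the lists, the lists are uniform subject to one condition: the head fits $x$ and the pair passes for $x$. This condition has probability $1/(2q_0q_1)$ under the uniform law.

Averaging over the flag and positions gives a density proportional to $N_x$, with a constant independent of $x$. If user 1 is not linked, the same argument applies to the heads alone. □

The real view is a function of the augmented view. Privacy therefore follows once $\Pr[N_x>e^\varepsilon N_{x'}]\le\delta$ under $x$, for every ordered pair of neighboring datasets.

**Lemma 5.** With uniformly random tables, $\Pr[N_x>e^\varepsilon N_{x'}]\le\delta/2$.

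*Proof.* Put $\alpha=\varepsilon/10$. The number of blanket noise heads that fit a given item is binomial, with mean

$$\mu=\frac{(n-1)\gamma(1-\gamma)}{4q_0}\ge\frac{C\ln(1/\delta)}{64\varepsilon^2}.$$

For large $C$, we have $\alpha\mu\ge2$, and each of the five applications of Fact 1 below fails with probability at most $\delta/20$.

First, $J_x$ and $J_{x'}$ both lie in $[(1-\alpha)\mu,(1+2\alpha)\mu]$. This settles the case where user 1 is not linked.

Each other user is a filler with probability at least $1-3\gamma$. Hence user 1 and the fillers together number $n'\ge(1-4\gamma)n$. Each blanket head then belongs to $Q=(n')^{k^*-1}$ pairs $(\theta,\mathbf y)$, and

$$Q\ge\Big(1-\frac1{2k}\Big)^kn^{k^*-1}\ge q_1.$$

Condition on $g_0$ and on the whole execution, with distinct tags. The entries of $g_1$ that no linked user read are still independent and uniform. Exactly one entry involved in $N_x$ was read, and none involved in $N_{x'}$ was. Thus

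$$N_x\sim1+\mathrm{Bin}(J_xQ-1,1/q_1),\qquad N_{x'}\sim\mathrm{Bin}(J_{x'}Q,1/q_1).$$

Both $J_xQ/q_1$ and $J_{x'}Q/q_1$ are at least $\mu/2$. Fact 1 gives $N_x\le(1+2\alpha)J_xQ/q_1$ and $N_{x'}\ge(1-\alpha)J_{x'}Q/q_1$. The ratio is at most $\big(\frac{1+2\alpha}{1-\alpha}\big)^2\le e^\varepsilon$. The total failure probability is at most $\delta/4+\delta^2/8$. □

### 5.5 Accuracy Analysis

Unbiasedness is proved in Lemma 7. Here we bound the error.

**Lemma 6.** Let $\Lambda=8\lambda+4\ln d$. With uniformly random tables and any dataset, $\|\tilde h-h\|_\infty=O(k^2\sqrt{\Lambda\ln d})$ except with probability $1/(2n)$.

*Proof.* Condition on distinct tags and seeds. Call a head *stray for* $x$ if it covers $x$ and is not the report of a holder of $x$. By Fact 1, the following statements hold together except with probability $O(d^{-3})$.

**(a) Each item has at most $\Lambda$ stray heads.** Their number is dominated by $\mathrm{Bin}(2n,1/q_0)$, whose mean is at most $4\lambda$.

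**(b) No head exceeds the threshold $\tau$.** For a head in half $b$ with seed $u$, the list $T_{1-b}$ is independent of its bucket and of $g_0(\cdot,u)$. The number of listed items that it covers is therefore dominated by $1+\mathrm{Bin}(q_0,1/q_0)$.

**(c) Every item with $h_x\ge16\Lambda$ is in both lists.** Such an item has at least $2\Lambda$ holders in each half. At most $q_0$ items have count at least $n/q_0$. By (a), every other item is covered by fewer than $n/q_0+\Lambda\le2\Lambda$ heads.

Fix $x$ and a half $b$ containing $h_x^b$ holders of $x$. Define three quantities without reference to the lists:

- $Z_1$ is the sum of $\chi_x(z_y)$ over the stray heads of half $b$.
- $Z_2$ is the number of linked holders of $x$ in half $b$, divided by $\gamma'\kappa$, minus $h_x^b$.
- $Z_3$ is the sum of $\chi_x(z_y)A_x(y)$ over the heads of half $b$ that cover $x$. From it we omit the term of each linked holder's own flag and tuple.

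Each omitted term equals $1/(\gamma'\kappa)$. By (b), the error of half $b$ is $Z_1$ if $x\in T_{1-b}$, and $Z_2+Z_3$ otherwise. By (c), the latter case requires $h_x<16\Lambda$.

Given the covering heads, $Z_1$ is a sum of at most $\Lambda$ independent uniform signs.

For $h_x<16\Lambda$, given the halves, $Z_2$ has mean at most 1 in absolute value. It has variance $O(k\Lambda)$ and independent summands of size $O(k)$.

For $Z_3$, condition on $g_0$ and the execution. When $h_x<16\Lambda$ and (a) holds, $Z_3$ has at most $17\Lambda n^{k^*-1}\le68\Lambda q_1$ terms. They use distinct unread entries of $g_1$, so they are independent and centered. Each has magnitude $O(k^2)$ and variance $O(k^4/q_1)$.

Bernstein's inequality bounds each of the three quantities by $O(k^2\sqrt{\Lambda\ln d})$, except with probability $O(d^{-4})$. A union bound over $x$ and $b$ completes the proof. □

### 5.6 Robustness Analysis

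Condition on the corrupted users' flags and on their multiset $W$ of at most $mk$ messages. It suffices to bound the conditional expectation of the estimate.

With preprocessing, let $\Theta_W$ be the set of flags that are held by corrupted users or announced in $W$. Then $|\Theta_W|\le2mk$. In the standard model, let $\Theta_W=\{0\}$.

**Lemma 7 (Terms involving honest messages).** For any tables, the protocol is unbiased. Under attack, the terms of (4) that involve an honest message have total expectation within $O(mk^2)$, in $\ell_1$, of the honest users' histogram.

*Proof.* We identify the terms of mean zero and then evaluate the rest.

*Mixed tuples.* Condition on everything except the honest shares. Shares of different users are independent. An unlinked user's shares are uniform, as is every proper subset of a linked user's shares. Now take a tuple that contains an honest message and is not the whole output of a linked honest user. Its share sum is uniform. No factor of its term other than the check (3) depends on shares, so the term has mean zero.

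*Wrong items.* For an honest noise head, or for the report of a user whose item is not $x$, the sign $\chi_x(z)$ is uniform. It is independent of all other factors in that head's terms for $x$. These terms have mean zero.

*Wrong flags.* Take the tuple of a linked honest user $i$, with $x=x_i$ and $\theta\ne\theta_i$. The check becomes

$$v(\theta-\theta_i)=g_1(x,\theta,a_1,\dots,a_k)-g_1(x,\theta_i,a_1,\dots,a_k).$$

The multiplier $v$ is uniform and affects no other factor, so this term also has mean zero.

*Remaining terms.* Honest user $i$ thus contributes only to coordinate $x_i$. Write $y_i$ for the user's report, and define:

- $\xi_i=\Pr[x_i\in T(y_i)]$;
- $\kappa_i$, the probability that each of the user's tags occurs once;
- $\pi_i$, the probability that $W$ announces $\theta_i$, with $\pi_i=0$ in the standard model.

These three events and the event that $i$ is linked are mutually independent. Indeed, $T(y_i)$ depends only on the half, seed and bucket fields of $y_i$ and of the heads in the opposite half. User $i$'s own noise head never lies in that half. The other events depend respectively on the tags, the flag and the user's three bits.

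A linked user makes no announcement, so the expected contribution is

$$\xi_i+(1-\xi_i)\,\frac{\kappa_i}{\kappa}\Big(1-\frac{\pi_i}{\gamma}\Big).$$

Without an attack, $\kappa_i=\kappa$ and $\pi_i=0$, and this equals 1. Under attack, $\kappa_i\ge1-1/(2n)$, so it differs from 1 by at most $1/n+2\pi_i/\gamma$. Finally, $\sum_i\pi_i\le mk$. □

For the wholly forged terms, delete from $W$ all messages whose tag is repeated in $W$. They belong to no live tuple. A *candidate* is a triple $(x,\theta,\mathbf y)$ in which $\theta\in\Theta_W$, the tuple $\mathbf y$ consists of remaining messages of $W$, and its head covers $x$. Put

$$K=\frac{2d}{q_0}+\ln(8Mq_0),\qquad P_m=2kKm^{k^*}.$$

**Lemma 8 (Few forged tuples pass).** With probability at least $3/4$, random tables have the following property. For every $m$, $W$ and $\Theta_W$, there are at most $P_m$ candidates, and at most $2P_m/q_1+O(mk\ell)$ of them pass.

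*Proof.* By Fact 1 and a union bound over $(u,w)$, every possible head covers at most $K$ items, except with probability $1/8$. Fix such a table $g_0$.

By the AM–GM inequality, $mk$ messages divided among $k$ positions form at most $m^k$ tuples. This bounds the number of candidates by $P_m$.

Because the tags are distinct, different candidates use different entries of $g_1$. They therefore pass independently, each with probability $1/q_1$. There are $2^{O(mk\ell)}$ choices of $(W,\Theta_W)$. Apply the first bound of Fact 1 with $t$ a large constant multiple of $mk\ell$. Summed over these choices and over $m$, the failure probability is at most $1/8$. □

*Proof of Item 3.* Take tables that satisfy Lemma 8. Removing the corrupted users' true items changes the histogram by $m$. Their direct terms have total norm at most $mk\tau$.

Consider a wholly forged tuple and a flag $\theta\notin\Theta_W$. Then $c_\theta=1-e_{\rm ann}/\gamma$, where $e_{\rm ann}$ belongs to the honest holder of $\theta$. This weight has mean zero. It is independent of all tags. It is also independent of the lists, because whether a noise head is sent depends only on $e_{\rm head}$. Hence the term has mean zero.

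Only candidates remain. Each contributes $O(k^2)$ if it passes and $O(k^2/q_1)$ otherwise. Moreover,

$$\frac{P_m}{q_1}\le8kKn\Big(\frac mn\Big)^{k^*}=O\Big(k\lambda d\Big(\frac mn\Big)^{k^*}+mk\ell\Big).$$

Together with Lemma 7, this gives

$$\|\mathbb E\tilde h^{\mathsf{Adv}}-h\|_1=O\big(k^3m\ell+k^3\lambda d(m/n)^{k^*}\big).$$

Substituting $\ell$ and $\lambda$ and dividing by $n$ proves the claim. □

## 6 Discussion

**How many messages are needed.** Comparing exponents in Theorems 1 and 2 gives an exact threshold.

**Corollary 1.** Fix $k\ge2$, $\varepsilon\in(0,1]$, $a>1$ and $0<b<1$. Let $d=\lceil n^a\rceil$, $m=\lceil n^b\rceil$ and $\delta=n^{-2}$. Unbiased $(\varepsilon,\delta)$-DP protocols with message limit $k$ and influence $\tilde O(m/n)$ exist for all large $n$ if and only if

$$k^*\ge\frac{a-b}{1-b}.$$

**Biased estimators.** An analyzer can reduce its influence by discarding rare items. On a dataset of distinct items, this discards nearly all the mass. Theorem 1 bounds the sum of these two losses. It does not bound the influence alone of a biased protocol.

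**Scope.** The lower bound concerns a common randomizer and a fixed shuffled multiset of flags. It does not cover the arbitrary auxiliary-input distributions that Definition 3 of [15] also permits, or expectations taken over fresh public coins. The upper bound does not cover adversaries who read honest messages before choosing their own. As in [15], privacy is stated for honest executions, and the message limit is assumed to be enforced.

**Cost.** The tables have $O(dnM^k)$ entries, and the analyzer makes $O(dn^{k^*})$ lookups. Both are polynomial in $n$, $d$ and $1/\delta$ for constant $k$, but we do not claim that the protocol is practical.

## 7 Conclusion

In the model and parameter range studied here, the best poisoning influence of an unbiased large-domain histogram is $m/n+(d/n)(m/n)^{k^*}$ whenever this is at most 1, up to factors polynomial in $k$, $1/\varepsilon$ and $\log(d/\delta)$. Each additional message shrinks the domain-dependent term by a factor of $m/n$, and shuffled preprocessing supplies exactly one more such factor. Additive analyzers can obtain neither improvement.

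## A Fixing the Tables

We complete the proof of Theorem 2 with a sampling argument in the style of Newman [13].

Consider the failure event of Lemma 5 for each ordered pair of neighboring datasets, and that of Lemma 6 for each dataset. There are at most $nd^{n+1}+d^n\le d^{n+2}$ such events. For one of them, let $p(g)$ be its probability when the tables are fixed to $g=(g_0,g_1)$.

Split the tables into $M$ independent blocks. Block $a$ contains the entries of $g_0$ with seed $a$ and the entries of $g_1$ with first tag $a$. The execution and the event can depend on this block only if some user draws $a$ as a tag or seed. These draws do not depend on the tables. Changing one block therefore changes $p(g)$ by at most $n(k+2)/M\le2nk/M$.

McDiarmid's inequality states that a function of $M$ independent variables, each of which can change it by at most $\beta$, exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(M\beta^2))$. Thus

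$$\Pr_g\big[p(g)>\mathbb E_g\,p(g)+\delta/2\big]\le\exp\Big(-\frac{\delta^2M}{8n^2k^2}\Big)\le d^{-4n}.$$

By a union bound, random tables avoid all these deviations and satisfy Lemma 8 with probability greater than $1/2$. Fix such tables.

Every privacy failure event now has probability at most $\delta$, which proves Item 1 by Lemma 4. Every accuracy failure event has probability at most $1/(2n)+\delta/2\le1/n$, which together with Lemma 7 proves Item 2. Item 3 holds by Section 5.6. □
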